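\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\M}{\operatorname{M}}
\newcommand{\argmax}{\operatorname*{arg\,max}}
\newcommand{\supp}{\operatorname{supp}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Consistency of Max-Margin Markov Networks\\ under Local Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Max-Margin loss is consistent to a distance when one output has conditional probability at least $1/2$. For an output with $n$ independently corrupted parts, this allows a noise of order only $1/n$ per part. We assume instead that each part has noise at most a constant $p$, with arbitrary dependence between parts, and we determine what a Max-Margin Markov network then learns. For the Hamming loss with at least three labels, every family of networks falls into one of three regimes, decided by its graphs. If the graphs have linear growth up to small pendant pieces, the method is exactly consistent below a noise threshold that is independent of the size of the output. For all other families of bounded treewidth, no decoding is consistent at any positive noise level, and the worst ratio to the Bayes risk is $1+\Theta(p)$. For families of unbounded treewidth this ratio is $2$, however small $p$ is. The positive results come with linear comparison inequalities whose constants depend neither on the number of parts nor on the number of labels. In particular, the linear-chain structural SVM with Viterbi decoding is consistent whenever every position has a tag of probability above $4/5$, and $4/5$ cannot be replaced by any number below $3/4$.
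\end{abstract}

\section{INTRODUCTION}

Max-Margin Markov networks \citep{taskar2004}, also called structural SVMs \citep{tsochantaridis2005}, carry the support vector machine over to outputs made of many parts, such as the tags of a sentence or the pixels of an image. Given a discrete loss $L$ on the output space $\calY$, they learn a score $v$, which is a sum of local potentials, by minimizing
\begin{equation}\label{eq:loss}
S_{\M}(v,y)=\max_{y'\in\calY}\ L(y,y')+v(y')-v(y),
\end{equation}
and they predict an output of maximal score. The method is not Fisher consistent in general \citep{zhang2004,liu2007}. \citet{nowak2022} showed that consistency for all distributions puts severe restrictions on $L$. They also showed that it is restored, for every distance $L$, under the \emph{dominant label assumption}: some output has conditional probability at least $1/2$.

That assumption concerns the whole output, so it is rarely met when there are many parts. If each part is corrupted independently with probability $0.03$, it already fails with $23$ parts. In a text chunking experiment with token accuracy near $95\%$, \citet{shi2015} estimate that about a third of the test sentences have no dominant labeling. The natural low-noise assumption for such a task is that \emph{each part} has a dominant label. It does not reduce the problem to a single part, because the maximum in \eqref{eq:loss} couples all of them. This raises two questions:
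\begin{itemize}
\item[(i)] \emph{Is Max-Margin consistent when every part has small noise, with a threshold that does not shrink as the output grows?}
\item[(ii)] \emph{When it is not, how much does it lose, and which property of the network decides this?}
\end{itemize}
Our contributions are the following.
\begin{itemize}
\item[-] We answer both questions for every family of networks with the Hamming loss and at least three labels. A size-free threshold exists if and only if a graph parameter, the \emph{thickness}, is bounded. For graphs of bounded degree, this means that balls grow at most linearly. Otherwise, the worst relative excess risk at noise $p$ is of order $p$ if the treewidth is bounded, and equals $1$ if it is not. Chains, binary trees and grids represent the three cases.
\item[-] We prove the positive results as comparison inequalities, valid for all scores and for additive distances beyond the Hamming loss. For chains, the inequality needs no assumption on the distribution: the bias of the method is bounded by a multiple of the Bayes risk of the ambiguous positions alone.
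\end{itemize}

\section{MAX-MARGIN NETWORKS AND MAIN RESULTS}

We first describe the method and the noise assumption, and then state the results.

\subsection{Max-Margin Learning on a Graph}

\paragraph{Outputs and scores.}
Let $V$ be a finite set of parts, and let $\calY=\prod_{i\in V}\calY_i$ with finite label sets $\calY_i$. The loss is $L(y,y')=\sum_iL_i(y_i,y_i')$, where each $L_i$ is a distance whose nonzero values are at least one. The Hamming loss has $L_i(a,b)=1(a\ne b)$. The absolute deviation between integer labels is another example.

A \emph{network} consists of these data and a family of subsets of $V$, the \emph{factors}, which includes the singletons. Its score space $\calV$ consists of the functions $v(y)=\sum_Fv_F(y_F)$, with an arbitrary potential $v_F$ on each factor $F$. Its \emph{graph} $G$ joins two parts when they belong to a common factor. A \emph{chain} is a network whose graph is a path.

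\paragraph{Risks and consistency.}
As usual for Fisher consistency, the potentials may depend arbitrarily on the input. We therefore fix the input and write $Y\sim q$ for the output. Set
\[
H_L(q)=\min_{y\in\calY}\E L(y,Y),\qquad H_{\M}(q)=\min_{v\in\calV}\E S_{\M}(v,Y),\qquad \delta_q(v)=\E S_{\M}(v,Y)-H_{\M}(q).
\]
Let $y^\star(q)$ and $v^\star(q)$ be the two sets of minimizers. A decoding $d:\calV\to\calY$ is \emph{consistent} on a set of distributions if $d(v)\in y^\star(q)$ for every $q$ in that set and every $v\in v^\star(q)$. The method uses the argmax decoding, so its possible predictions at the population level form the set
\[
\widehat{\calY}(q)=\bigcup_{v\in v^\star(q)}\argmax_{y\in\calY}v(y).
\]
Throughout, $z$ denotes an element of $y^\star(q)$. If $\hat y$ maximizes $v$, then $L(\hat y,y)\le S_{\M}(v,y)$ for all $y$. The score $-L(z,\cdot)$ belongs to $\calV$ and has loss $2L(z,\cdot)$. Hence
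\begin{equation}\label{eq:two}
\E L(\hat y,Y)\le H_{\M}(q)\le 2H_L(q)\qquad\text{for all }\hat y\in\widehat{\calY}(q).
\end{equation}

\paragraph{Local noise.}
The noise of part $i$ is $p_i=\min_a\E L_i(a,Y_i)=\E L_i(z_i,Y_i)$, so that $H_L(q)=\sum_ip_i$. We say that $q$ has \emph{local noise at most $p$} if $p_i\le p$ for all $i$. For the Hamming loss, this says that every part has a label of probability at least $1-p$. Nothing is assumed about the joint law. In particular, $q$ need not be Markov with respect to $G$.

\paragraph{Related works on Max-Margin under low noise.}
Consistency under a dominant label was proved for the 0-1 loss by \citet{zhang2004} and \citet{liu2007}, and for all distances by \citet[Prop.~2.3]{nowak2022}. The latter is the closest earlier result. \citet{fei2026} study the argmax decoding when there is a free score for each output. They show that a tree distance is consistent under this decoding only when the tree is a path, and they give a counterexample on the three-dimensional Hamming cube. Another line of work obtains consistency by changing the surrogate \citep{fathony2018,nowak2020,mao2023}, whereas we keep both the loss \eqref{eq:loss} and its decoding. \citet{osokin2017} stress that the constants in comparison inequalities must be controlled for large outputs, and \citet{struminsky2018} quantify the inconsistency of a quadratic surrogate with restricted scores. We know of no earlier consistency theorem for \eqref{eq:loss} under a size-free condition on the marginals.

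\subsection{Main Results}

Let $B(i,r)$ be the set of vertices of $G$ at graph distance at most $r$ from $i$.

\begin{definition}[Thickness]
The \emph{thickness} of $G$ is the least integer $K\ge1$ with the following property. For every vertex $i$ and integer $r\ge1$, there is a set $Z$ of at most $K$ vertices such that at most $Kr$ vertices of $B(i,r)$ lie in components of $G-Z$ with more than $K$ vertices.
\end{definition}

If $G$ has linear growth, meaning $|B(i,r)|\le Kr$ for all $i$ and $r\ge1$, then its thickness is at most $K$. This covers chains of any fixed order and strips of fixed width. Conversely, thickness $K$ and maximum degree $\Delta$ give $|B(i,r)|\le Kr+K+K(K\Delta+1)$, since a component of $G-Z$ that meets the ball contains $i$ or a neighbor of $Z$. For bounded degree, bounded thickness is thus the same as linear growth. The set $Z$ accounts for hubs with many small pieces attached: a star has thickness one.

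\paragraph{The three regimes.}
For a nonempty family $\calN$ of networks and $p>0$, define
\[
\overline\varepsilon(p)=\sup\ \max_{\hat y\in\widehat{\calY}(q)}\frac{\E L(\hat y,Y)-H_L(q)}{H_L(q)},
\qquad
\underline\varepsilon(p)=\sup\ \min_{\hat y\in\widehat{\calY}(q)}\frac{\E L(\hat y,Y)-H_L(q)}{H_L(q)}.
\]
The suprema range over the networks of $\calN$ and the distributions with local noise at most $p$ and $H_L(q)>0$. The second quantity grants the method the most favorable minimizer and the most favorable way of breaking ties. By \eqref{eq:two}, $0\le\underline\varepsilon\le\overline\varepsilon\le1$.

\begin{theorem}[Trichotomy for $S_{\M}$ under local noise]\label{th:main}
Let $\calN$ be a nonempty family of networks with the Hamming loss and at least three labels per part. Exactly one of the following holds.
\begin{itemize}
\item[(a)] The thickness is bounded by some $K$, and $\overline\varepsilon(p)=0$ for $0<p\le1/(30K)$.
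\item[(b)] The thickness is unbounded, the treewidth is bounded by some $w$, and
\[
p/90\le\underline\varepsilon(p)\le\overline\varepsilon(p)\le4p\qquad\text{for }0<p\le1/(2w+6).
\]
\item[(c)] The treewidth is unbounded, and $\underline\varepsilon(p)=\overline\varepsilon(p)=1$ for every $p>0$.
\end{itemize}
In cases (b) and (c), for every $p>0$, some network of $\calN$ admits no decoding that is consistent on the distributions with local noise at most $p$.
\end{theorem}

On complete binary trees, for example, the method is biased at every noise level, but only to second order. On square grids, it can make nearly twice as many errors as the Bayes predictor even if every pixel is almost deterministic. These failures persist under small perturbations of $q$, so they also occur at full support (Section~\ref{sec:end}).

\paragraph{Comparison inequalities.}
The positive statements hold for every loss of Section~2.1 and any number of labels. They bound the distance from the prediction to the Bayes output, which in turn bounds the excess risk: $\E L(\hat y,Y)-H_L(q)\le L(\hat y,z)$.

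\begin{theorem}[Bounded thickness]\label{th:thin}
Let $G$ have thickness at most $K$, and let $q$ have local noise at most $1/(30K)$. For every $v\in\calV$ and every maximizer $\hat y$ of $v$,
\[
L(\hat y,z)\le18\,\delta_q(v).
\]
\end{theorem}

If the noise condition holds for almost every input, integration bounds the excess task risk by $18$ times the excess surrogate risk. The order $1/K$ of the threshold is optimal (Appendix~\ref{app:spider}). For chains we get better constants and can allow ambiguous positions.

\begin{theorem}[Chains]\label{th:chain}
On a chain, for every distribution $q$, every $p\in[0,1/5)$, every $v\in\calV$ and every maximizer $\hat y$ of $v$,
\begin{equation}\label{eq:chain}
(1-5p)\,L(\hat y,z)\le\delta_q(v)+3\sum_{i:\,p_i>p}p_i.
\end{equation}
In particular, the argmax decoding is consistent when the local noise is below $1/5$.

Conversely, for every $p>1/4$ there is a chain with three labels and the Hamming loss on which no decoding is consistent at local noise $p$. On this chain, $\widehat{\calY}(q)\cap y^\star(q)=\emptyset$ for some $q$ with local noise at most $p$.
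\end{theorem}

By \eqref{eq:chain}, a few ambiguous words in a long sentence can change only proportionally few tags of the population prediction.

\begin{theorem}[Bounded treewidth]\label{th:tw}
Let $G$ have treewidth at most $w$, and let $q$ have local noise at most $p$, where $p>0$. For every $v\in\calV$ and every maximizer $\hat y$ of $v$,
\[
\bigl(1-(w+3)p\bigr)\,L(\hat y,z)\le\delta_q(v)+2\sum_ip_i^2.
\]
\end{theorem}

\section{BACKGROUND AND PRELIMINARY RESULTS}

\subsection{Background on Duality}

A pair $(Y,Y')$ of random outputs is \emph{admissible} for $q$ if $Y\sim q$ and $Y'_F$ has the same law as $Y_F$ for every factor $F$. The next lemma is the population form of the dual problem of \citet{taskar2004}. With a free score for each output, it is the transport formula of \citet[Prop.~3.4]{nowak2022}.

\begin{lemma}[Duality]\label{lem:dual}
$H_{\M}(q)$ is the maximum of $\E L(Y,Y')$ over admissible pairs. If $(Y,Y')$ attains it, then for every $v\in\calV$ and every random output $Y''$ defined jointly with $(Y,Y')$,
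\begin{equation}\label{eq:basic}
\delta_q(v)\ge\E\bigl[L(Y,Y'')+v(Y'')-L(Y,Y')-v(Y')\bigr].
\end{equation}
\end{lemma}

\begin{proof}
The risk $\E S_{\M}(v,Y)$ is the maximum of $\E[L(Y,Y')+v(Y')-v(Y)]$ over all pairs with $Y\sim q$. By linear programming duality, the minimum over $v$ and this maximum can be exchanged, and both are attained. The infimum over $v$ of $\E[v(Y')-v(Y)]$ is zero for admissible pairs and $-\infty$ for the others. This proves the formula. For \eqref{eq:basic}, subtract $H_{\M}(q)=\E[L(Y,Y')+v(Y')-v(Y)]$ from $\E S_{\M}(v,Y)\ge\E[L(Y,Y'')+v(Y'')-v(Y)]$.
\end{proof}

We call a maximizing pair \emph{optimal}. Given $v$, a \emph{best response} to an output $x$ is a maximizer of $L(x,\cdot)+v$.

\begin{corollary}[Certificates]\label{cor:cert}
Let $(Y,Y')$ be admissible for $q$.
\begin{itemize}
\item[(a)] If $Y'$ is almost surely a best response to $Y$ for some $v\in\calV$, then the pair is optimal and $v\in v^\star(q)$.
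\item[(b)] If the pair is optimal, then every $\hat y\in\widehat{\calY}(q)$ satisfies $L(Y,\hat y)\le L(Y,Y')$ almost surely.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\E S_{\M}(v,Y)=\E L(Y,Y')$, so both equal $H_{\M}(q)$. For (b), let $\hat y$ maximize $v\in v^\star(q)$. Apply \eqref{eq:basic} with $Y''=\hat y$ on the event $L(Y,\hat y)>L(Y,Y')$, and $Y''=Y'$ elsewhere. Since $\delta_q(v)=0$ and $v(\hat y)\ge v(Y')$, this event has probability zero.
\end{proof}

\subsection{Preliminary Results}

\paragraph{Centering at the Bayes output.}
Rename the labels so that $z=0$, and subtract a constant from $v$ so that $v(0)=0$. Write $|y_i|=L_i(0,y_i)$, $|y|=L(0,y)$ and $\supp y=\{i:y_i\ne0\}$. An admissible pair satisfies
\[
\E|Y_i|=\E|Y_i'|=p_i,\qquad \Prob(Y_i\ne0)=\Prob(Y'_i\ne0)\le p_i.
\]
Define $g(y)=v(y)+|y|$ and $c(x,y)=|x|+|y|-L(x,y)$. The triangle inequality gives
\begin{equation}\label{eq:c}
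0\le c(x,y)\le2\sum_i1(x_i\ne0)\,|y_i|.
\end{equation}
Since $L(x,y)+v(y)=|x|+g(y)-c(x,y)$, the best responses to $x$ are the maximizers of
\[
\Phi(x,y)=g(y)-c(x,y),
\]
and \eqref{eq:basic} becomes
\begin{equation}\label{eq:phi}
\delta_q(v)\ge\E\bigl[\Phi(Y,Y'')-\Phi(Y,Y')\bigr].
\end{equation}

\paragraph{Cutting along zeros.}
For $H\subseteq V$, let $\partial H$ be the set of vertices outside $H$ that have a neighbor in $H$. Let $y^H$ be the output equal to $y$ on $H$ and to $0$ elsewhere.

\begin{lemma}[Locality]\label{lem:local}
Let $f\in\calV$ with $f(0)=0$. If $y$ vanishes on $\partial H$, then $f(y)=f(y^H)+f(y^{V\setminus H})$. If a maximizer $\hat y$ of $v$ vanishes on $\partial H$, then $v(\hat y^H)\ge v(y)$ for every $y$ supported in $H$.
\end{lemma}

\begin{proof}
Normalize each potential to vanish at $0$. A factor is a clique of $G$, so it is disjoint from $H$ or contained in $H\cup\partial H$. In both cases its potential satisfies the identity. For the second claim, apply the identity to $\hat y$ and to the output equal to $y$ on $H$ and to $\hat y$ elsewhere.
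\end{proof}

The \emph{clusters} of $y$ are the outputs $y^C$, where $C$ is a connected component of $\supp y$ in $G$. By Lemma~\ref{lem:local}, the functions $v$, $g$ and $c(x,\cdot)$ are additive over clusters. Exchanging two configurations inside a boundary on which they agree is a classical device for Gibbs measures \citep{vandenberg1993}. We apply it to the prediction $\hat y$ and the dual variable $Y'$.

\section{CONSISTENCY ANALYSIS UNDER LOCAL NOISE}

In Sections~\ref{sec:chain}--\ref{sec:tw}, $(Y,Y')$ is an optimal pair and $\hat y$ maximizes $v$. Each proof uses the errors of $\hat y$ to build a competitor $Y''$ that improves on $Y'$.

\subsection{Analysis of Chains}\label{sec:chain}

\begin{proof}[Proof of \eqref{eq:chain}]
Let $A=\{i:p_i>p\}$ and $X=A\cup\supp\hat y$. For each component $H$ of $X$, the set $\partial H$ has at most two vertices and is disjoint from $X$. Hence $\hat y$ vanishes on $\partial H$, and the event $E_H$ that $Y'$ vanishes on $\partial H$ has probability at least $1-2p$.

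Obtain $Y''$ from $Y'$ by copying $\hat y$ onto every $H$ for which $E_H$ holds. No copy alters the boundary of another component. By Lemma~\ref{lem:local}, each copy changes the score by $v(\hat y^H)-v((Y')^H)\ge0$. Moreover,
\[
L_i(Y_i,\hat y_i)-L_i(Y_i,Y_i')\ge|\hat y_i|-2|Y_i|-|Y_i'|.
\]
So \eqref{eq:basic} gives $\delta_q(v)\ge\sum_{i\in X}\bigl[(1-2p)|\hat y_i|-3p_i\bigr]$. For $i\in X\setminus A$ we have $p_i\le p\le p|\hat y_i|$, and \eqref{eq:chain} follows.
\end{proof}

The converse part of Theorem~\ref{th:chain} is proved in Appendix~\ref{app:chain}.

\subsection{Analysis of Graphs of Bounded Thickness}

In a general graph, a cluster of errors can have a large boundary, on which $Y'$ may never vanish. We enclose a constant fraction of the errors in disjoint balls whose boundaries are small, apart from pendant pieces. The pendant pieces are controlled separately.

\begin{proof}[Proof of Theorem~\ref{th:thin}]
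Put $p=1/(30K)$.

\emph{Step 1: small clusters.} Call a cluster with support $C$ \emph{small} if $|C\cup\partial C|\le2K$. Define
\[
\Sigma=\E\sum_{y\text{ small cluster of }Y'}\max\{g(y),0\}.
\]
Let $\widetilde Y$ have the law of $Y'$ and be independent of $(Y,Y')$. Consider each small cluster $y$ of $\widetilde Y$ with $g(y)>0$, and let $C$ be its support. Copy $y$ into $Y'$ on $C$ if $Y$ vanishes on $C$ and $Y'$ vanishes on $C\cup\partial C$. Given $\widetilde Y$, this has probability at least $1-4Kp=13/15$. Distinct clusters of $\widetilde Y$ are not adjacent, so each copy increases $\Phi(Y,\cdot)$ by exactly $g(y)$. By \eqref{eq:phi},
\begin{equation}\label{eq:small}
\Sigma\le\tfrac{15}{13}\,\delta_q(v).
\end{equation}

\emph{Step 2: enclosing the errors.} For $H\subseteq V$, put $\omega(H)=|\hat y^H|$. For $i\in\supp\hat y$, let $r_i$ be the largest integer $r$ with $\omega(B(i,r))\ge r/4$. Then $r_i\ge4$, and by maximality
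\[
\omega(B(i,2r_i))<r_i/2,\qquad \omega(B(i,4r_i))<r_i.
\]
Apply the definition of thickness to $B(i,2r_i)$, and let $Z_i$ be the resulting set. Call a component of $G-Z_i$ \emph{large} if it has more than $K$ vertices. Let $U_i$ be the set of vertices of this ball that lie in large components, so that $|U_i|\le2Kr_i$.

Among the $r_i$ spheres around $i$ of radii $r_i+1,\dots,2r_i$, more than $r_i/2$ avoid $\supp\hat y$. One of these, of radius $\rho_i$, contains at most $4K$ vertices of $U_i$. Set $H_i=B(i,\rho_i-1)$ and $m_i=\omega(H_i)$. Then $\partial H_i$ is this sphere, which may be empty, and
\begin{equation}\label{eq:ball}
\hat y=0\text{ on }\partial H_i,\qquad |U_i\cap\partial H_i|\le4K,\qquad r_i\le4m_i,\qquad |U_i|\le8Km_i.
\end{equation}

We now use the greedy selection of the Vitali covering lemma. Go through $\supp\hat y$ in order of decreasing $r_i$, and keep $i$ if $B(i,2r_i)$ is disjoint from the balls kept before. Let $T$ be the set of kept centers. The balls $B(i,4r_i)$ with $i\in T$ cover $\supp\hat y$, so
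\begin{equation}\label{eq:cover}
|\hat y|\le\sum_{i\in T}r_i\le4\sum_{i\in T}m_i.
\end{equation}

\emph{Step 3: the competitor.} For $i\in T$, let $E_i$ be the event that $Y'$ vanishes on $Z_i\cup(U_i\cap\partial H_i)$. It has probability at least $1-5Kp$.

On $E_i$, consider a cluster of $Y'$ whose support meets $H_i\cup\partial H_i$. It lies in one component of $G-Z_i$. If that component has at most $K$ vertices, the cluster is small, because its support and its boundary lie in the union of the component and $Z_i$. If the component is large, the support avoids $\partial H_i$. Being connected, it then lies in $H_i\cap U_i$. Let $y^{(i)}$ be the output formed by the clusters of this second kind. By Lemma~\ref{lem:local}, $v(\hat y^{H_i})\ge v(y^{(i)})$, and therefore
\begin{equation}\label{eq:swap}
g(\hat y^{H_i})-g(y^{(i)})\ge m_i-\sum_{j\in U_i}|Y_j'|\qquad\text{on }E_i.
\end{equation}

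To form $Y''$, first erase every cluster of $Y'$ that meets $H_i\cup\partial H_i$ for some $i\in T$ such that $E_i$ holds. Then copy $\hat y$ onto $H_i$ for each such $i$. The sets $H_i\cup\partial H_i$ are disjoint, so Lemma~\ref{lem:local} applies to each copy. Every erased cluster is small or belongs to exactly one $y^{(i)}$. Since $c\ge0$, inequality \eqref{eq:phi} gives
\[
\delta_q(v)\ge\sum_{i\in T}\E\Bigl[1_{E_i}\bigl(g(\hat y^{H_i})-g(y^{(i)})-c(Y,\hat y^{H_i})\bigr)\Bigr]-\Sigma.
\]
By \eqref{eq:c}, \eqref{eq:ball} and \eqref{eq:swap}, the term of index $i$ is at least
\[
(1-5Kp)m_i-8Kp\,m_i-2p\,m_i\ge(1-15Kp)m_i=m_i/2.
\]
With \eqref{eq:small} and \eqref{eq:cover}, we get $|\hat y|/8\le\frac{28}{13}\delta_q(v)$. Hence $|\hat y|\le18\,\delta_q(v)$.
\end{proof}

\subsection{Analysis of Graphs of Bounded Treewidth}\label{sec:tw}

Here we gather all the noise on an event of small probability, without changing the factor marginals. On the complementary event, the competitor is free to play $\hat y$.

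\begin{proof}[Proof of Theorem~\ref{th:tw}]
We may assume $(w+3)p<1$. Put $\theta=(w+1)p$, and take a tree decomposition of $G$ with bags of size at most $w+1$. The marginal $q_b$ of a bag $b$ gives mass at least $1-\theta$ to the zero configuration. Writing $e_0$ for the point mass at zero, it follows that
\[
\widetilde q_b=\bigl(q_b-(1-\theta)e_0\bigr)/\theta
\]
is a probability distribution. These distributions agree on intersections of bags. By the junction tree theorem \citep[Sec.~2.5]{wainwright2008}, they are the bag marginals of a random output $\widetilde Y$, which we take independent of $(Y,Y')$. Every factor is a clique, so it lies in a bag. Since $g(0)=0$,
\[
\theta\,\E g(\widetilde Y)=\E g(Y)=\E g(Y'),\qquad \theta\,\E|\widetilde Y_i|=p_i.
\]
Using an independent coin, let $Y''=\widetilde Y$ with probability $\theta$ and $Y''=\hat y$ otherwise. We have $g(\hat y)\ge|\hat y|$ because $v(\hat y)\ge v(0)=0$. By \eqref{eq:c},
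\[
\E\Phi(Y,Y'')\ge\E g(Y')-2\sum_ip_i^2+(1-\theta)(1-2p)|\hat y|.
\]
Also $\E\Phi(Y,Y')\le\E g(Y')$. The result follows from \eqref{eq:phi} and $(1-\theta)(1-2p)\ge1-(w+3)p$.
\end{proof}

\subsection{Analysis of Graphs of Unbounded Treewidth}

In a grid, the noise cannot be gathered in this way. A \emph{cross}, the union of a row and a column, covers a small fraction of the grid, yet any two crosses meet. This is the standard bramble of the grid \citep{seymour1993}. We use it to design marginals under which every part is almost always zero but the whole output never is.

A set of vertices is \emph{connected} if it induces a connected subgraph. Two disjoint sets are \emph{adjacent} if an edge joins them. The following consequence of the excluded grid theorem is proved in Appendix~\ref{app:graphs}.

\begin{lemma}[Grids with long legs]\label{lem:grid}
Let $M\ge k\ge2$ be integers. In a family of graphs of unbounded treewidth, some graph contains pairwise disjoint connected sets $C_{st}$ (cells) and $P_t$ (legs), for $1\le s,t\le k$, with the following properties. Cells that are neighbors in the $k\times k$ grid are adjacent, and $P_t$ is adjacent to $C_{tk}$. Each leg has exactly $Mm$ vertices, where $m=\sum_{s,t}|C_{st}|$.
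\end{lemma}

\begin{proposition}\label{prop:grid}
For a family as in Theorem~\ref{th:main} with unbounded treewidth, $\underline\varepsilon(p)=1$ for every $p>0$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:grid} with $M=k>6$, and put $\ell=km$. View $P_t$ as an extra cell at the end of row $t$. Let $u$ have label $1$ on all cells and legs. Let $y^t$ have label $2$ on column $t$, and label $1$ on the rest of row $t$, including $P_t$. All other labels are zero.

Call an output \emph{legal} if it satisfies the following conditions.
\begin{itemize}
\item[-] It vanishes outside the cells and legs, and is constant on each of them. Cells take labels in $\{0,1,2\}$ and legs take labels in $\{0,1\}$.
\item[-] Vertical neighbors either both have label $2$ or both do not.
\item[-] Horizontal neighbors are both lit or both unlit. Here a cell or leg is \emph{lit} if it has label $1$, or if it is a diagonal cell with label $2$.
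\item[-] The vertical neighbors of a diagonal cell with label $1$ have label $1$.
\end{itemize}
The outputs $0,u,y^1,\dots,y^k$ are legal, and we claim there are no others. Suppose that label $2$ occurs in column $t$. Then it fills that column, so row $t$ is lit and all other rows are unlit. No other column contains label $2$, since its diagonal cell would be lit. The output is therefore $y^t$. If label $2$ does not occur, every row is constant, and a row of ones forces its neighboring rows to be ones. The output is then $0$ or $u$.

Let $q$ give mass $k^{-2}$ to $u$ and spread the rest uniformly over the $y^t$. Its local noise is at most $3/k$, its Bayes output is $0$, and
\[
H_L(q)=\E|Y|\le\ell+m+k^{-2}k\ell=(1+2/k)\,\ell.
\]
Let $(Y,Y')$ be an optimal pair. Legality is a conjunction of conditions on single vertices and on edges of $G$, so $Y'$ is almost surely legal. A legal output equals $y^t$ exactly when $C_{tt}$ has label $2$, and equals $u$ exactly when $C_{11}$ has label $1$. The vertex marginals thus force $Y'\sim q$. In particular, $Y'$ almost surely agrees with $u$ on an entire leg, and $L(u,Y')\le|u|-\ell$.

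Apply Corollary~\ref{cor:cert}(b) on the event $Y=u$. Every $\hat y\in\widehat{\calY}(q)$ satisfies $L(u,\hat y)\le|u|-\ell$, hence $|\hat y|\ge\ell$. Each nonzero label of $\hat y$ adds at least $1-6/k$ to the excess risk. The relative excess risk is therefore at least $(1-6/k)/(1+2/k)$. Let $k\to\infty$ and use \eqref{eq:two}.
\end{proof}

\subsection{Proof of the Trichotomy}\label{sec:end}

The last ingredient is proved in Appendix~\ref{app:spider}.

\begin{proposition}\label{prop:spider}
Let $\calN$ be as in Theorem~\ref{th:main}, with unbounded thickness or unbounded treewidth, and let $0<p\le1/4$. Then $\underline\varepsilon(p)\ge p/90$. Moreover, some network of $\calN$ has a score that is optimal for two distributions with local noise at most $p$ whose Bayes outputs are unique and different.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The three graph conditions cover all families. Theorem~\ref{th:thin} gives the conclusion of (a), and Proposition~\ref{prop:grid} gives that of (c). These conclusions are incompatible, so the cases are exclusive. In case (b), Theorem~\ref{th:tw} gives $L(\hat y,z)\le4\sum_ip_i^2\le4pH_L(q)$ for all $\hat y\in\widehat{\calY}(q)$. Proposition~\ref{prop:spider} gives the lower bound in (b) and the statement about decodings.
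\end{proof}

\paragraph{Stability of the lower bounds.}
Our examples have outputs of probability zero, but this is not essential. Minimizing the surrogate risk is a linear program in $(v,\xi)$ over the fixed polyhedron $\{\xi_y\ge S_{\M}(v,y)\text{ for all }y\}$. The distributions for which a given point is optimal form a closed set, which depends only on the smallest face containing the point. There are finitely many such sets. Hence $v^\star(\widetilde q)\subseteq v^\star(q)$, and so $\widehat{\calY}(\widetilde q)\subseteq\widehat{\calY}(q)$, for all $\widetilde q$ close enough to $q$. The argmax decoding thus fails on a neighborhood of each of our examples.

\section{CONCLUSION AND FUTURE DIRECTIONS}

A dominant label for the whole output can be replaced by a sufficiently dominant label for each part exactly on families of bounded thickness. This gives a guarantee for structural SVMs on sequences of any length. Beyond such families, treewidth decides whether the bias is of second order in the noise or as large as the Bayes risk itself.

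Two questions are left open. The exact noise threshold for chains lies in $[1/5,1/4]$, and we have not determined it. Also, our positive results apply to binary labels, but our counterexamples use three, so the corresponding classification for two labels remains to be found.

\appendix

\bigskip
\noindent\textbf{Outline.} Appendix~\ref{app:graphs} extracts the subgraphs used in the lower bounds. Appendix~\ref{app:lower} builds the distributions and scores that prove Proposition~\ref{prop:spider} and the converse part of Theorem~\ref{th:chain}.

\section{RESULTS ON GRAPHS}\label{app:graphs}

We use two results of \citet{robertson1986}.
\begin{itemize}
\item[(R1)] For every $n$, every graph of large enough treewidth has the $n\times n$ grid as a minor. That is, it contains disjoint connected sets indexed by the grid, with adjacent sets for grid neighbors.
\item[(R2)] In a graph of treewidth at most $w$, a family of connected sets either has $j$ disjoint members or can be hit by a set of at most $(j-1)(w+1)$ vertices.
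\end{itemize}
For (R2), each member determines a subtree of the decomposition tree, and a family of subtrees without $j$ disjoint members can be hit by $j-1$ nodes.

We also use pruning. By deleting leaves of a spanning tree, a connected set can be reduced to a connected subset of any smaller positive size that contains a prescribed vertex.

\subsection{Grids with Long Legs}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
By (R1), take a grid minor of side $k(2M+1)$, and tile it by $k\times k$ squares. Choose the square whose cells contain the fewest vertices of $G$, and let $m$ be this number. Its cells are the $C_{st}$. After reflecting the grid, there are at least $M$ columns of squares to its right and $M$ rows of squares below it. Number the rows of the chosen square from top to bottom.

Leg $t$ continues row $t$ to the right until it first enters the $(k+1-t)$-th column of squares. It then descends to the bottom of the current row of squares, and takes the $M$ squares directly below. Lower rows turn earlier, so the legs are disjoint. Each leg contains $M$ whole squares, and hence at least $Mm$ vertices. Prune it to exactly $Mm$ vertices, keeping a neighbor of $C_{tk}$.
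\end{proof}

\subsection{Spiders}

\begin{definition}[Spider]
A \emph{$k$-spider} consists of a connected \emph{body} $I$, of size $m$, and pairwise disjoint connected \emph{legs}. Each leg $P$ meets $I$ in exactly one vertex, its \emph{root}, and has $3ks_P$ other vertices, for some integer $s_P\ge1$. The legs are divided into $2k$ groups, and $\sum_Ps_P=m$ within each group.
\end{definition}

\begin{lemma}\label{lem:spider}
A family of graphs of unbounded thickness or unbounded treewidth contains a graph with a $k$-spider, for every $k\ge1$.
\end{lemma}

\begin{proof}
Put $h=3k(2k+1)$ and $N=3h$. A \emph{rough spider} consists of a connected set $J$ and a collection of pairwise disjoint connected sets, each of size at least $N$ and each meeting $J\cup\partial J$. The collection is divided into $2k$ groups, each of total size at least $N|J|$.

\emph{First part: a rough spider yields a $k$-spider.} Split each set that meets $J$ into connected pieces having exactly one vertex in $J$, which is the root of the piece. Regard a set disjoint from $J$ as a single piece, with a root chosen in $\partial J$. Give a piece $P$ the capacity
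\[
\gamma_P=\lfloor(|P|-1)/h\rfloor\ge|P|/h-1.
\]
A group of total size $D\ge N|J|$ has at most $|J|+D/N$ pieces. Its total capacity is therefore at least $D/h-|J|-D/N=2D/N-|J|\ge|J|$.

In each group, keep a minimal collection of pieces of total capacity at least $|J|$. It has at most $|J|$ members, all of positive capacity. Let $I$ be the union of $J$ and the roots of the kept pieces. Then $I$ is connected, each kept piece meets it only in its root, and $|J|\le m=|I|\le(2k+1)|J|$. In each group we can thus choose integers $1\le s_P\le(2k+1)\gamma_P$ with sum $m$. Since $3ks_P\le h\gamma_P\le|P|-1$, each piece can be pruned to its root and $3ks_P$ other vertices.

\emph{Second part: unbounded treewidth.} Apply Lemma~\ref{lem:grid} with a grid of side $2k$ and $M=N$. The union of the cells and the $2k$ legs form a rough spider.

\emph{Third part: bounded treewidth.} Let $G$ have treewidth at most $w$ and no rough spider. It suffices to bound its thickness in terms of $k$ and $w$. Fix a vertex $i$ and an integer $r\ge1$, and put
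\[
R=r+N,\qquad \zeta=2k(w+1),\qquad s=N(2k+1)R.
\]
Let $G'$ be the connected subgraph induced by $B(i,R)$. It does not contain $2k$ disjoint connected sets of size at least $s$. Otherwise, shortest paths from $i$ to these sets would form a connected set $J$ with $|J|\le(2k+1)R$, giving a rough spider. By (R2), there is a set $Z\subseteq B(i,R)$ with $i\in Z$ and $|Z|\le\zeta$ such that every component of $G'-Z$ has fewer than $s$ vertices.

Now let $J$ be a union of shortest paths from $i$ to the vertices of $Z$, so that $|J|\le\zeta R$. Every component of $G'-Z$ is adjacent to $Z$, and hence meets $J\cup\partial J$. The components with at least $N$ vertices have total size less than $2k(N\zeta R+s)$. Otherwise, we could greedily form $2k$ groups of them, each of total size at least $N\zeta R$, and obtain a rough spider. Since $R\le(N+1)r$, their total size is at most $Kr$, where
\[
K=2kN(N+1)(\zeta+2k+1)\ge\max\{N,\zeta\}.
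\]
Finally, take a vertex of $B(i,r)$ in a component of $G-Z$ with more than $K$ vertices. It belongs to a connected set of $N$ vertices that avoids $Z$, and this set lies in $B(i,R)$. The vertex is therefore among those just counted. So $G$ has thickness at most $K$.
\end{proof}

\section{PROOFS OF THE LOWER BOUNDS}\label{app:lower}

In this appendix, $L$ is the Hamming loss. Part $i$ then contributes to $c(x,y)$ as follows: $0$ if $x_i=0$ or $y_i=0$, $1$ if the two labels are nonzero and different, and $2$ if they are nonzero and equal.

In both constructions, we define a set of legal outputs by constraints on vertices and edges. On this set we specify $g$, as a sum of vertex potentials. We extend $g$ to $\calY$ by subtracting a large constant for each violated constraint, and put $v(y)=g(y)-|y|$. Then $v\in\calV$, and all best responses are legal.

\subsection{Inconsistency on Spiders}\label{app:spider}

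\begin{proof}[Proof of Proposition~\ref{prop:spider}]
Let $k$ be the smallest even integer larger than $2/p$, so that $k\le2/p+2\le5/(2p)$. By Lemma~\ref{lem:spider}, choose a network whose graph contains a $k$-spider, with body $I$ of size $m$.

Give type $0$ to $k$ of the groups, numbered $1,\dots,k$, and type $1$ to the other $k$. The roots are distinct vertices of $I$, so we can do this in such a way that the number $n_1$ of legs of type $1$ is at most $m/2$. Split the non-root vertices of each leg $P$ into $k$ \emph{blocks} of size $3s_P$.

\emph{The score.} A legal output vanishes outside the spider and has a \emph{state} $\sigma\in\{0,1\}$, which is the label of all non-root vertices of $I$. Each leg is on or off:
\begin{itemize}
\item[-] a leg that is \emph{on} has label $2$ everywhere, and its type must equal $\sigma$;
\item[-] a leg that is \emph{off} has label $\sigma$ at its root and labels in $\{0,1\}$ elsewhere.
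\end{itemize}
These are vertex and edge constraints. Indeed, read label $2$ at a root as the type of its leg, and read labels $0$ and $1$ on $I$ as themselves. We require that neighbors in $I$ have the same reading, and that neighbors within a leg either both have label $2$ or both do not. On legal outputs, set
\[
g(y)=2m\sigma+2\sum_{P\text{ on}}s_P.
\]

\emph{The outputs.} An off leg is \emph{blank} if its non-root labels are all zero. It \emph{shows block $t$} if they are $1$ on block $t$ and zero on the other blocks. Let $t\mapsto t^*$ be an involution of $\{1,\dots,k\}$ without fixed points. Define the following legal outputs.
\begin{itemize}
\item[-] $y^t$ has state $0$. Group $t$ is on, group $t^*$ is blank, and all other legs show block $t$.
\item[-] $x^t$ has state $1$, and all legs show block $t$.
\item[-] $a$ has state $1$, and all legs are blank.
\item[-] $u$ has state $1$. The legs of type $1$ are on, and those of type $0$ show block $1$.
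\end{itemize}

\emph{Best responses.} Fix an output $x$. The non-root labels of off legs contribute at most zero to $\Phi(x,\cdot)$, and exactly zero if they vanish on $\supp x$. Let $b_\sigma$ be the value of $\Phi(x,\cdot)$ at the output with state $\sigma$ and all legs blank. The maximum in state $\sigma$ is then $b_\sigma$ plus the sum of the positive gains from turning on legs of type $\sigma$. These values are as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
$x$ & $b_0$ & gain, type $0$ & $b_1$ & gain, type $1$ & maximum\\
\midrule
$y^t$ & $0$ & $2s_P$ in group $t^*$, otherwise $<0$ & $\le2m$ & $-s_P$ & $2m$\\
$x^t$ & $0$ & $-s_P-1$ & $0$ & $-s_P+1\le0$ & $0$\\
$a$ & $0$ & $2s_P-1$ & $0$ & $2s_P+1$ & $2km+n_1$\\
$u$ & $0$ & $-s_P-1$ & $n_1$ & $(2-6k)s_P-1$ & $n_1$\\
\bottomrule
\end{tabular}
\end{center}
The terms $\pm1$ come from the root. The four maxima are attained by $y^{t^*}$, $x^{t^*}$, $u$ and $a$, respectively.

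\emph{The excess risk.} Let $q$ give mass $(1-\eta)/k$ to each $y^t$, and mass $\eta/2$ to each of $a$ and $u$. Every vertex is nonzero in at most two of the $y^t$, and
\[
|y^t|\le(3km+m)+(2k-2)\,3m<9km.
\]
So for small $\eta>0$, the local noise is below $p$, the unique Bayes output is $0$, and $0<H_L(q)\le9km$.

Let $Y'$ be the image of $Y$ under the exchanges $y^t\leftrightarrow y^{t^*}$ and $a\leftrightarrow u$. Then $Y'\sim q$, so the pair is admissible whatever the other factors of the network are. By Corollary~\ref{cor:cert}(a), it is optimal and $v\in v^\star(q)$. By part (b) of that corollary, every $\hat y\in\widehat{\calY}(q)$ satisfies $L(u,\hat y)\le L(u,a)$. Therefore
\[
|\hat y|\ge|u|-L(u,a)=m-n_1\ge m/2.
\]
Each nonzero label of $\hat y$ adds at least $1-2p\ge1/2$ to the excess risk. The relative excess risk is thus at least $(m/4)/(9km)=1/(36k)\ge p/90$.

\emph{Other decodings.} Let $q'$ be uniform on $x^1,\dots,x^k$. It has local noise $1/k$, and its unique Bayes output is $a\ne0$. The exchange $x^t\leftrightarrow x^{t^*}$ and Corollary~\ref{cor:cert}(a) show that $v\in v^\star(q')$ as well.
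\end{proof}

The construction also shows that the threshold of Theorem~\ref{th:thin} has the right order. Take as body a path with $m=2k$ vertices, and attach to each of them a path with $3km$ further vertices. This is a $k$-spider with $|B(i,r)|\le2k(2r+1)\le6kr$, so its thickness is at most $6k$. For even $k>4$, no decoding is consistent on it at any local noise above $2/k$.

\subsection{Inconsistency on Chains above Noise $1/4$}\label{app:chain}

\begin{proof}[Proof of the converse part of Theorem~\ref{th:chain}]
Let $N\ge4$, and take the chain with positions $-3N,\dots,3N$ and labels $\{0,1,2\}$. Position $0$ is the \emph{center}. The negative and the positive positions form two \emph{arms}. In a legal output, the center has label $0$ or $1$, and each arm either has label $2$ everywhere or has no label $2$. In the first case the arm is \emph{on}, which is allowed only if the center has label $0$. On legal outputs, set
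\[
g(y)=2y_0+2\cdot(\text{number of arms that are on}).
\]

For $1\le j\le N$, let block $j$ consist of the four positions $i$ with $|i|\in\{3j-1,3j\}$. For $\sigma\in\{0,1\}$ and $J\subseteq\{1,\dots,N\}$, let $x^{\sigma,J}$ have label $\sigma$ at the center, label $1$ on the blocks in $J$, and label $0$ elsewhere. Let $y^+$ and $y^-$ have label $2$ on the right arm and on the left arm, respectively, and label $0$ elsewhere.

The maximum of $\Phi(y^\pm,\cdot)$ is $2$, and $y^\mp$ attains it. Against $x^{\sigma,\{j\}}$, turning on an arm gains $2-2=0$, and giving the center label $1$ gains $2-2\sigma$. Hence, when $j\notin J$, the output $x^{1,J}$ is a best response to $x^{\sigma,\{j\}}$. If $\sigma=1$, so is $x^{0,J}$.

Consider the following three distributions, each with a map $Y\mapsto Y'$ to best responses.
\begin{itemize}
\item[-] $q_1$ is uniform on $\{y^+,y^-\}$, and the map exchanges the two outputs.
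\item[-] $q_2$ is uniform on the $2N$ outputs $x^{\sigma,\{j\}}$. The map sends $x^{\sigma,\{j\}}$ to $x^{1-\sigma,\{j+1\}}$, with indices modulo $N$.
\item[-] $q_3$ is uniform on the $N$ outputs $x^{1,\{j\}}$. The map keeps the center and acts on blocks by $\{1\}\mapsto\emptyset$, $\{2\}\mapsto\{1,N\}$, and $\{j\}\mapsto\{j-1\}$ for $j\ge3$.
\end{itemize}
The first two pairs are admissible because $Y'$ has the law of $Y$. The third is admissible because each block appears with probability $1/N$ in both $Y$ and $Y'$, and no edge meets two blocks.

Let $q=\frac12q_1+(\frac12-\eta)q_2+\eta q_3$. Its local noise is at most $1/4+\max\{\eta/2,1/(2N)\}$, which is below $\min\{p,1/2\}$ for small $\eta>0$ and large $N$. Its unique Bayes output is $0$. By Corollary~\ref{cor:cert}(a), the corresponding mixture of the three pairs is optimal and $v\in v^\star(q)$. This mixture gives positive probability to $(x^{1,\{1\}},x^{1,\emptyset})$. So every $\hat y\in\widehat{\calY}(q)$ satisfies
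\[
L(x^{1,\{1\}},\hat y)\le4<5=L(x^{1,\{1\}},0),
\]
and $\hat y\ne0$.

Finally, $v$ is also optimal for $q_3$, which has local noise $1/N$ and the unique Bayes output $x^{1,\emptyset}\ne0$. No decoding of $v$ is correct for both $q$ and $q_3$.
\end{proof}

\end{document}
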